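# Reading the error of a regression level set estimator from the curvature of its boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel plug-in estimator of a regression level set in $\mathbb R^d$, $d\ge2$, is usually judged by the volume of its symmetric difference with the unknown true set. We show that this volume can be read from the estimated set alone. It is asymptotically equal to $c_Kh^2$ times the total absolute mean curvature of the estimated boundary, where $h$ is the bandwidth and $c_K$ depends only on the radial kernel. The identity holds for all undersmoothing bandwidths with $nh^d/\log n\to\infty$, including those for which the gradient of the estimator is dominated by noise. Undersmoothing cannot be dropped, and no other even Lipschitz function of the mean curvature has this property. For larger bandwidths, two estimated sets suffice.

**Key-words and phrases:** Regression level set, Kernel estimator, Loss estimation, Total absolute curvature.

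## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\mathbb R$, $d\ge2$, with regression function $r(x)=\mathbb E[Y\mid X=x]$. Fix a level $t>0$ and a bounded open window $W$. Given $n$ independent copies $(X_i,Y_i)$, a kernel $K$ and a bandwidth $h$, set
$$r_n(x)=\frac{\sum_iY_iK((x-X_i)/h)}{\sum_iK((x-X_i)/h)},$$
with $0/0=0$. The level set and its plug-in estimator are
$$\mathcal L=\{x\in W:r(x)>t\},\qquad \mathcal L_n=\mathcal L_{n,h}=\{x\in W:r_n(x)>t\}.$$
The error is the Lebesgue measure $\lambda(\mathcal L_n\Delta\mathcal L)$ of their symmetric difference.

The size of this error has been studied in detail. For density level sets, Cadre [5] found its exact limit and Mason and Polonik [13] proved asymptotic normality. Laloë and Servien [12] studied the regression case, with a radial kernel and bandwidths such that $nh^d/(\log n)^7\to\infty$ and $nh^{d+4}\log n\to0$. Dau, Laloë and Servien [6] then obtained the exact limit. It is an integral over the unknown boundary, and it involves the design density, the noise variance and the slope of $r$.

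The simulations of [12] assess the estimator by drawing $\mathcal L_n\Delta\mathcal L$. In an application one can only draw $\mathcal L_n$. *Can the error be read from that picture alone?* We prove that it can, for a range of bandwidths containing that of [12]. For a radial kernel,
$$\lambda(\mathcal L_n\Delta\mathcal L)=(1+o_{\mathbb P}(1))\;c_K\,h^2\int_{\partial\mathcal L_n\cap W}|\kappa_n|\,d\mathcal H,\tag{1}$$
where $\kappa_n$ is the sum of the principal curvatures of the boundary and $\mathcal H$ is the $(d-1)$-dimensional Hausdorff measure. To evaluate the right-hand side one needs the set, the kernel and the bandwidth. One needs neither the data, nor the level, nor the sample size.

The closest earlier result that we know is Corollary 2.1 of Cadre [5]. For density level sets, it estimates the limiting constant from two estimated sets at nearby levels. It requires a tuning sequence for the gap between the levels, and $nh^{d+2}/\log n\to\infty$. Qiao [15] estimates surface integrals on density level sets, including curvature integrals, when $nh^{d+4}/\log n\to\infty$. In that range the estimated curvature is consistent. Formula (1) concerns the opposite range, where the curvature is noise. It remains valid, with the same constant, when $nh^{d+2}\to0$ and even the normal direction is no longer estimated consistently.

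The mechanism behind (1) is familiar from Kac–Rice computations for stationary Gaussian fields (Adler and Taylor [1], Azaïs and Wschebor [2]): the norm of the gradient cancels in a curvature integral, and the gradient is independent of the Hessian. Biermé and Desolneux [3] treat total curvature for non-Gaussian planar fields by integrating over the level. Here the level is fixed, the field is not Gaussian, and we need a law of large numbers for an integrand that is unbounded near critical points. To our knowledge, the link between curvature and estimation error is new.

Section 2 states the results, Section 3 makes them explicit in the plane, and Section 4 contains the proofs.

## 2 Main results

Write $f$ for the density of $X$, $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R^d)$. We work under the following assumptions.

**A0** On a neighborhood of $\overline W$, the functions $r$ and $f$ are $C^2$, $f$ is positive, $\sigma^2$ is continuous, and $\mathbb E[\exp(\alpha|Y|)\mid X=x]$ is bounded for some $\alpha>0$.

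**A1** The set $\Gamma=\{x\in\overline W:r(x)=t\}$ is nonempty and contained in $W$, and $\nabla r\ne0$ on $\Gamma$.

**A2** There is a nonzero measure $\mu$ on $\mathbb R\setminus\{t\}$ such that $\mathbb P(Y\in\cdot\mid X=x)\ge\mu$ for all $x$ in a neighborhood of $\Gamma$.

**A3** $K$ is an even probability density supported in the unit ball. It is $C^2$, with Lipschitz second derivatives.

Assumption A2 covers binary responses, and independent additive noise with a density bounded below near zero. It implies $\sigma>0$ on $\Gamma$. This assumption and the second derivatives of $K$ do not appear in [12]; they serve to control the curvature. Throughout, bandwidth sequences are deterministic and satisfy
$$h\to0,\qquad nh^d/\log n\to\infty .$$

### 2.1 The curvature formula

For a unit vector $\theta$, let $\Delta_\theta=\Delta-\partial_\theta^2$ be the Laplacian in the directions orthogonal to $\theta$, and put
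$$c_K(\theta)=\|K\|_2\,/\,\|\Delta_\theta K\|_2 .$$
By Plancherel's formula, the denominator is positive. If $K$ is radial, the same formula shows that $c_K(\theta)$ equals the constant
$$c_K=\sqrt{\frac{d(d+2)}{d^2-1}}\;\frac{\|K\|_2}{\|\Delta K\|_2}.$$

Let $\Gamma_n=\partial\mathcal L_n\cap W$. When $\Gamma_n$ is a compact $C^2$ hypersurface, let $\nu_n$ be its outer unit normal and $\kappa_n$ the sum of its principal curvatures. For a continuous weight $w$ on $\overline W$, define
$$\mathcal C_n(w)=h^2\int_{\Gamma_n}w\,c_K(\nu_n)\,|\kappa_n|\,d\mathcal H .$$
When $\Gamma_n$ is not such a hypersurface, integrals over $\Gamma_n$ are set to zero.

**Theorem 2.1** *Assume A0–A3 and $nh^{d+4}\to0$. With probability tending to one, $\Gamma_n$ is a compact $C^2$ hypersurface. For every continuous $w\ge0$ that is not identically zero on $\Gamma$,*
$$\frac{\mathcal C_n(w)}{\int_{\mathcal L_n\Delta\mathcal L}w\,d\lambda}\xrightarrow{\ \mathbb P\ }1 .$$

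Formula (1) is the case of a radial kernel and $w=1$. Since $w$ is arbitrary, the curvature also tells how the error is distributed along the boundary.

### 2.2 Sharpness and uniqueness

The next theorem contains Theorem 2.1 and describes what happens at the end of its range. Let $\nu$ and $\kappa$ be the outer normal and the sum of the principal curvatures of $\Gamma$. Set
$$g=(r-t)f,\qquad Dg(x)=\frac12\int u^{\mathsf T}\nabla^2g(x)\,u\;K(u)\,du,$$
and, on $\Gamma$,
$$\tau=\frac{\|K\|_2\,\sigma}{\sqrt f\,|\nabla r|},\qquad\beta=\frac{Dg}{|\nabla g|}.$$
Let $Z$ be a standard normal variable.

**Theorem 2.2** *Assume A0–A3 and $\sqrt{nh^{d+4}}\to b\in[0,\infty)$. With probability tending to one, $\Gamma_n$ is a compact $C^2$ hypersurface. For every continuous $w$,*
$$\sqrt{nh^d}\;\mathcal C_n(w)\xrightarrow{\ \mathbb P\ }\int_\Gamma w\;\mathbb E\,|\tau Z+b\,c_K(\nu)\kappa|\,d\mathcal H,\tag{2}$$
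$$\sqrt{nh^d}\int_{\mathcal L_n\Delta\mathcal L}w\,d\lambda\xrightarrow{\ \mathbb P\ }\int_\Gamma w\;\mathbb E\,|\tau Z+b\beta|\,d\mathcal H.\tag{3}$$

The new statement is (2). Limits of type (3) are known [5, 6, 14]. We include a short proof because our assumptions differ.

For $b>0$ the two limits can differ, as the following *annulus model* shows. Let $K$ be radial and $W=\{1/2<|x|<2\}$. Near $\overline W$, let $f$ be constant and let $r$ be a decreasing radial harmonic function equal to $t$ on the unit sphere. Let the noise be independent and standard normal. Then $\beta=0$ and $\kappa=d-1$, so with $w=1$ the limit (2) exceeds the limit (3) for every $b>0$. In any model, the two limits differ only by $O(b^2)$ as $b\to0$.

One might hope to use another measure of roughness, such as the perimeter. The error is unchanged when both sets are replaced by their complements, an operation that changes the sign of $\kappa_n$. It is therefore natural to consider even functions of the dimensionless quantity $h\kappa_n$.

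**Theorem 2.3** *Let $K$ be radial and satisfy A3, and let $F:\mathbb R\to\mathbb R$ be even and Lipschitz. The convergence*
$$\frac{h\int_{\Gamma_n}F(h\kappa_n)\,d\mathcal H}{\lambda(\mathcal L_n\Delta\mathcal L)}\xrightarrow{\ \mathbb P\ }1$$
*holds for all models and bandwidths of Theorem 2.1 if and only if $F(z)=c_K|z|$.*

### 2.3 Larger bandwidths

When the bias matters, the error can be recovered from a second estimated set. The idea of comparing two estimates is that of Devroye's double kernel method [7]; see also Jones [11] on matching the bias and variance constants. Write $K^\gamma=\gamma^{-d}K(\cdot/\gamma)$, and let $\gamma\in(0,\infty)\setminus\{1\}$ satisfy
$$\|K-K^\gamma\|_2=|1-\gamma^2|\,\|K\|_2 .\tag{4}$$
The ratio of the left side to the right side tends to $\infty$ as $\gamma\to0$, to $0$ as $\gamma\to\infty$, and to $\|dK+u\cdot\nabla K\|_2/(2\|K\|_2)$ as $\gamma\to1$. Hence a solution exists whenever this last number differs from one. Put
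$$\mathcal D_n(h)=\frac{\lambda(\mathcal L_{n,h}\Delta\mathcal L_{n,\gamma h})}{|1-\gamma^2|}.$$

**Theorem 2.4** *Assume A0–A3 and (4), and suppose that $\beta$ is not identically zero. Let $\mathcal G_n$ be finite sets of bandwidths with $\min_{h\in\mathcal G_n}nh^d/\log n\to\infty$ and $\sum_{h\in\mathcal G_n}h^{d-1}\to0$. Then*
$$\max_{h\in\mathcal G_n}\left|\frac{\mathcal D_n(h)}{\lambda(\mathcal L_{n,h}\Delta\mathcal L)}-1\right|\xrightarrow{\ \mathbb P\ }0 .$$
*Consequently, any minimizer $\hat h$ of $\mathcal D_n$ over $\mathcal G_n$ satisfies*
$$\lambda(\mathcal L_{n,\hat h}\Delta\mathcal L)=(1+o_{\mathbb P}(1))\min_{h\in\mathcal G_n}\lambda(\mathcal L_{n,h}\Delta\mathcal L).$$

One may take the geometric grid of ratio $1+1/\log n$ between $((\log n)^2/n)^{1/d}$ and $(\log n)^{-2}$. This gives an answer to the bandwidth question raised in [12]. Unlike the plug-in rules for density level sets [8, 14, 16], it uses no pilot estimate of a derivative.

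All four theorems also hold for density level sets. In the proofs, replace $Y_i-t$ by $1$, subtract $t$ from the resulting kernel sum $g_n$, and take $g=f-t$ and $s^2=f$. Assumption A2 is then unnecessary, and the annulus model uses a radial $f$.

## 3 Study of the planar case

For $d=2$, the integral in (1) is the total angle through which the tangent turns, counted without sign, as one follows all the estimated contours.

Consider the triweight kernel $K=(4/\pi)k$, with $k(u)=(1-|u|^2)_+^3$. It satisfies A3. Direct integration gives $\|k\|_2^2=\pi/7$ and $\|\partial_1^2k\|_2^2=36\pi/5$, so
$$c_K=\sqrt{5/252},\qquad 2\pi c_K\approx0.885 .$$
Asymptotically, then, each full turn of the contour corresponds to a misclassified area of $0.885\,h^2$, whatever the regression function, the design and the noise.

For this kernel and $\gamma<1$,
$$\frac{\|K-K^\gamma\|_2^2}{\|K\|_2^2}=(1-\gamma^2)^2\,\frac{\gamma^4-5\gamma^2+10}{10\gamma^2}.$$
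Thus (4) holds with $\gamma^2=(15-\sqrt{185})/2$, that is, $\gamma\approx0.836$.

The example of [12] has $r(u,v)=\sin u+\sin v$, a truncated Gaussian design and Gaussian noise. It satisfies A0–A2 with $W=(-6.4,4.4)^2$ at the levels $t=1$ and $t=1.5$. Our results are asymptotic, and we have not studied their accuracy at moderate sample sizes.

## 4 Proofs

Below, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$, $h$ or $x$. Put
$$N=nh^d,\qquad g_n(x)=\frac1N\sum_{i=1}^n(Y_i-t)K\Big(\frac{x-X_i}h\Big),\qquad s^2=f\cdot\big(\sigma^2+(r-t)^2\big).$$
Within $W$ we have $\mathcal L=\{g>0\}$ and $\mathcal L_n=\{g_n>0\}$. On $\Gamma$ we have $\tau=s\|K\|_2/|\nabla g|$.

### 4.1 Preliminary results

Choose $u_0>0$ so small that the closure of $V=\{x\in W:|g(x)|<u_0\}$ lies in $W$ and in the neighborhood of A2, and contains no critical point of $g$. The flow of $\nabla g/|\nabla g|^2$ gives $C^1$ coordinates $(y,u)\mapsto x(y,u)$ from $\Gamma\times[-u_0,u_0]$ onto $\overline V$, with $g(x(y,u))=u$. Their Jacobian is continuous and equals $1/|\nabla g(y)|$ at $u=0$.

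For $0<e\le1$, let $\rho_e=e^{-1}(1+|g|/e)^{-2}$. Using these coordinates in $V$, and $\rho_e\le Ce$ outside $V$, we get
$$\int_W\rho_e\,d\lambda\le C,\qquad\int_{W\cap B(x,\ell)}\rho_e\,d\lambda\le C\ell^{d-1}\quad(0<\ell\le1).\tag{5}$$

For a bounded Borel function $k$ with compact support, let $\xi_n[k](x)$ be the centered version of $N^{-1/2}\sum_i(Y_i-t)k((x-X_i)/h)$. Before normalization, every absolute moment of a summand is $O(h^d)$. Rosenthal's inequality therefore gives
$$\sup_{x\in\overline W}\mathbb E|\xi_n[k](x)|^p\le C_{p,k}\qquad(p\ge2).\tag{6}$$
If $x_n\to y\in\Gamma$, Lyapunov's theorem gives, jointly for finitely many $k$,
$$\xi_n[k](x_n)\Rightarrow s(y)\,\zeta[k],\tag{7}$$
where $\zeta$ is centered Gaussian with $\mathbb E\,\zeta[k]\zeta[k']=\int kk'$. Finally, since $K$ is even,
$$\mathbb Eg_n(x)=\int g(x-hu)K(u)\,du=g(x)+h^2Dg(x)+o(h^2)\tag{8}$$
uniformly on $\overline W$.

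**Lemma 4.1** *Let $e=e_n\to0$. Let $\Psi_n(x)$, $x\in W$, be a jointly measurable process such that $\Psi_n(x)$ depends only on the observations with $X_i\in B(x,Ch)$, and*
$$\mathbb E\Psi_n(x)^2\le C(1+|g(x)|/e)^{-4}.$$
*For continuous $w$, put $I_n=e^{-1}\int_Ww\Psi_n\,d\lambda$. Then $\operatorname{Var}I_n\le Ch^{d-1}$. If moreover $\mathbb E\Psi_n(x(y,ev))\to\psi(y,v)$ for every $y\in\Gamma$ and almost every $v\in\mathbb R$, then*
$$\mathbb EI_n\to\int_\Gamma\frac{w(y)}{|\nabla g(y)|}\int_{\mathbb R}\psi(y,v)\,dv\,d\mathcal H(y).$$

**Proof.** The set $W\setminus V$ contributes $O(e)$ to $\mathbb EI_n$. In $V$, substitute $x=x(y,ev)$ and use dominated convergence with the bound $C(1+|v|)^{-2}$. This gives the limit.

For the variance, consider two disjoint balls of radius $Ch$ centered in $W$. Their design probabilities $p,p'$ are $O(h^d)$. Let $U_i$ equal $(X_i,Y_i)$ if $X_i$ is in the first ball, and a fixed symbol otherwise. Define $U_i'$ likewise for the second ball.

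Up to additive constants, two functions $\phi(U_1)$ and $\phi'(U_1')$ vanish at the symbol. Their covariance is then $-\mathbb E\phi\,\mathbb E\phi'$, and the Cauchy–Schwarz inequality gives $(\mathbb E\phi)^2\le\frac p{1-p}\operatorname{Var}\phi$, and likewise for $\phi'$. So the maximal correlation of $U_1$ and $U_1'$ is $O(h^d)$.

By Witsenhausen's theorem [17], for i.i.d. pairs $(U_i,U_i')$ the maximal correlation of $(U_i)_{i\le n}$ and $(U_i')_{i\le n}$ equals that of a single pair. Hence
$$e^{-2}\,|\operatorname{Cov}(\Psi_n(x),\Psi_n(x'))|\le C\rho_e(x)\rho_e(x')\big(\mathbf 1_{\{|x-x'|\le2Ch\}}+h^d\big).$$
Integrating and using (5) ends the proof. $\square$

**Lemma 4.2** *Let $e\to0$ with $N^{-1/2}/e\to\alpha_1<\infty$ and $h^2/e\to\alpha_2<\infty$. Then $e^{-1}\int_{\mathcal L_n\Delta\mathcal L}w\,d\lambda$ has variance $O(h^{d-1})$, and its expectation tends to*
$$\int_\Gamma w\;\mathbb E|\alpha_1\tau Z+\alpha_2\beta|\,d\mathcal H .$$
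*Under (4), the same statements hold for $e^{-1}\mathcal D_n(h)$, with $w=1$.*

**Proof.** Let $\tilde g_n$ be $g$ in the first case, and the version of $g_n$ with bandwidth $\gamma h$ in the second. Let $\Psi_n(x)$ be the indicator that exactly one of $g_n(x)$ and $\tilde g_n(x)$ is positive. This event implies $|g_n-g|+|\tilde g_n-g|\ge|g|$ at $x$. By (6), (8) and Markov's inequality, Lemma 4.1 applies.

By (7) and (8), at $x(y,ev)$ we have $(g_n,\tilde g_n)/e\Rightarrow(v+R,\,v+\tilde R)$, where
$$R=\alpha_1s\,\zeta[K]+\alpha_2Dg .$$
In the first case $\tilde R=0$, and in the second $\tilde R=\alpha_1s\,\zeta[K^\gamma]+\alpha_2\gamma^2Dg$.

So for almost every $v$, $\psi(y,v)$ is the probability that exactly one of $v+R$ and $v+\tilde R$ is positive. By Fubini's theorem, $\int\psi\,dv=\mathbb E|R-\tilde R|$. In the second case, (4) says that $R-\tilde R$ has the law of $(1-\gamma^2)R$. $\square$

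### 4.2 Proof of Theorems 2.1 and 2.2

Assume $\sqrt Nh^2\to b<\infty$. Lemma 4.2 with $e=N^{-1/2}$ proves (3). To prove (2), we first discard the points of $\Gamma_n$ where the gradient is small. We then replace the surface integral by a volume integral, to which Lemma 4.1 applies.

#### 4.2.1 Rescaled derivatives

Put $a_n=\sqrt Nh$ and
$$G_j=\sqrt N\,h^j\,\nabla^jg_n,\qquad j=0,1,2,3,$$
using a bounded Borel version of the weak derivative $\nabla^3K$. Then $G_j-\mathbb EG_j=\xi_n[\nabla^jK]$. By (8) and integration by parts, uniformly on $\overline W$,
$$\begin{aligned}\mathbb EG_0&=\sqrt Ng+bDg+o(1),&\mathbb EG_1&=a_n(\nabla g+o(1)),\\ \mathbb EG_2&=b\nabla^2g+o(1),&\mathbb EG_3&=O(1).\end{aligned}\tag{9}$$
For the last bound, two derivatives are moved onto $g$ and one stays on $K$. By (6), all moments of $G_0-\sqrt Ng$, $G_2$ and $G_3$ are uniformly bounded. In particular,
$$\mathbb P(|G_0(x)|\le1)\le C(1+\sqrt N|g(x)|)^{-8}.\tag{10}$$

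Write $\zeta_j=\zeta[\nabla^jK]$. For a symmetric matrix $A$ and a vector $p\neq0$, put $\operatorname{tr}_pA=\operatorname{tr}A-p^{\mathsf T}Ap/|p|^2$. Since $\nabla K$ is odd and $\nabla^2K$ is even,
$$\zeta_1\text{ is independent of }\zeta_2,\qquad\operatorname{tr}_p\zeta_2\sim\mathcal N\big(0,\|\Delta_{p/|p|}K\|_2^2\big).\tag{11}$$

Let $\Omega_0=\{\sup_{\overline W}|g_n-g|<u_0/2\}$. By A0 and Bernstein's inequality, $\mathbb P(|g_n(x)-g(x)|>u_0/4)\le2\exp(-cN)$ for each $x\in\overline W$. The Lipschitz constant of $g_n$ is $O_{\mathbb P}(h^{-d-1})=O_{\mathbb P}(n^{3/2})$. A union bound over an $n^{-2}$-net therefore gives $\mathbb P(\Omega_0)\to1$. On $\Omega_0$, the set $\{x\in W:|G_0(x)|\le1\}$ is a compact subset of $V$.

#### 4.2.2 Points with a small gradient

Split the sample into two halves, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Write $G_j=G_j^{(1)}+G_j^{(2)}$ accordingly.

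**Lemma 4.3** *After attaching auxiliary marks to the observations, there are events $\Omega_1,\Omega_2$ with probabilities tending to one such that $\Omega_i$ depends only on the marked half $i$, and*
$$\mathbb P\big((G_0^{(i)}(x),G_1^{(i)}(x))\in S,\ \Omega_i\big)\le C\lambda(S)$$
*for all $x\in V$ and all Borel sets $S\subset\mathbb R^{d+1}$. The two marked halves are independent.*

**Proof.** By A2, there are an open set $V'\supset\overline V$ and a constant $c_0>0$ such that the law of $(X,Y)$ is a mixture with the following component of positive weight: $X$ is uniform on $V'$ and independent of $Y$, and $|Y-t|\ge c_0$. Mark as *special* the observations drawn from this component.

Let $\mathbf k=(K,\nabla K)$. The vectors $\partial_1\mathbf k(u)$, $u\in\mathbb R^d$, span $\mathbb R^{d+1}$. Otherwise some nontrivial combination $z_0K+z\cdot\nabla K$ would be constant in the first coordinate, hence zero by compactness of the support. This is impossible, because its Fourier transform is $(z_0+\mathrm i z\cdot\omega)\hat K(\omega)$ and $\hat K\neq0$ near the origin.

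Choose $v_0,\dots,v_d$ such that the $\partial_1\mathbf k(v_l)$ form a basis. By continuity, there are $\varepsilon,c_1>0$ such that
$$\Big|\sum_{l=0}^dz_l\bar k_l\Big|\ge c_1|z|\qquad(z\in\mathbb R^{d+1})\tag{12}$$
whenever each $\bar k_l$ is an average of values of $\partial_1\mathbf k$ within distance $\varepsilon\sqrt d$ of $v_l$.

Tile $\mathbb R^d$ by cubes of side $\varepsilon h$ parallel to the axes, and let $m=\lfloor c_2N\rfloor$. Let $\Omega_i$ be the event that every cube contained in $V'$ holds at least $(d+1)m$ special points of half $i$. For $c_2$ small enough, Chernoff's bound gives $\mathbb P(\Omega_i^c)\le Ch^{-d}\exp(-cN)\to0$.

Condition on the marks, on all responses, on the positions of the non-special points, and on the cubes containing the special points. This determines $\Omega_i$. The special points in cubes contained in $V'$ are then independent and uniform in their cubes.

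Fix $x\in V$, and let $Q_l\subset V'$ be the cube containing $x-hv_l$. On $\Omega_i$, form $m$ disjoint groups of $d+1$ special points of half $i$, the $l$-th point of each group lying in $Q_l$. Condition further on everything except the first coordinates of the selected points.

One group contributes $\sum_l(Y_l-t)\mathbf k((x-X_l)/h)$ to the kernel sum. This is a function of the first coordinates of the $d+1$ vectors $(x-X_l)/h$, which are jointly uniform on a cube of side $\varepsilon$ in $\mathbb R^{d+1}$. By (12), this function multiplies distances by at least $c_0c_1$. The contribution therefore has a density bounded by $M=(c_0c_1\varepsilon)^{-(d+1)}$.

We now use the inequality of Bobkov and Chistyakov [4]: a sum of $m$ independent random vectors in $\mathbb R^k$, each with density at most $M$, has density at most $C_kMm^{-k/2}$. Take $k=d+1$. After multiplication by $N^{-1/2}$, the sum over the groups has conditional density at most $CM(N/m)^{(d+1)/2}\le C$. The other observations only translate it. $\square$

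Let $\Omega=\Omega_0\cap\Omega_1\cap\Omega_2$. For $0<\eta\le1$, define the cutoff $\chi_\eta(p)=\min\{1,(|p|/\eta-1)_+\}$. It vanishes for $|p|\le\eta$ and equals one for $|p|\ge2\eta$.

**Lemma 4.4** *Almost surely on $\Omega$, the gradient $\nabla G_0$ does not vanish on $\{x\in W:G_0(x)=0\}$. This set then equals $\Gamma_n$ and is a compact $C^2$ hypersurface. Moreover,*
$$\sqrt N\;\mathbb E\Big[\mathbf 1_\Omega\int_{\Gamma_n}\frac{(1-\chi_\eta(G_1))\,|G_2|}{|\nabla G_0|}\,d\mathcal H\Big]\le C\eta^d,$$
*with $C$ independent of $\eta$.*

**Proof.** The first part is Bulinskaya's argument (see [2]). By Lemma 4.3,
$$\mathbb E\big[\mathbf 1_{\Omega_1}\lambda\{x\in V:|(G_0,G_1)(x)|<\delta\}\big]\le C\delta^{d+1}.$$
If the Lipschitz map $(G_0,G_1)$ vanishes at a point of $V$, the volume inside this expectation is at least a positive multiple of $\delta^d$ for small $\delta$. By Fatou's lemma this has probability zero on $\Omega_1$. On $\Omega_0$ the zeros of $G_0$ in $W$ form a compact subset of $V$, so the implicit function theorem gives the first assertions.

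By the coarea formula, the surface integral in the lemma is then at most
$$\liminf_{\delta\to0}\frac1{2\delta}\int_V|G_2|\,\mathbf 1_{\{|G_0|<\delta,\ |G_1|<2\eta\}}\,d\lambda .$$
Fix $x\in V$ and put
$$S_i=1+|G_0^{(i)}-\mathbb EG_0^{(i)}|+|G_2^{(i)}-\mathbb EG_2^{(i)}|.$$
As in (6), $\mathbb ES_i^3\le C$. When $|G_0|<1$, (9) gives
$$(1+\sqrt N|g|)^2\,|G_2|\le C(S_1^3+S_2^3).$$
Conditioning on the first half and applying Lemma 4.3 to the second, we obtain
$$\mathbb E\big[S_1^3\,\mathbf 1_{\{|G_0|<\delta,\ |G_1|<2\eta\}}\mathbf 1_{\Omega_2}\big]\le C\delta\eta^d .$$
The same bound holds with the halves exchanged. Hence, for $\delta\le1$,
$$\frac1{2\delta}\,\mathbb E\big[\mathbf 1_\Omega|G_2|\mathbf 1_{\{|G_0|<\delta,\ |G_1|<2\eta\}}\big]\le C\eta^d(1+\sqrt N|g|)^{-2}.$$
Integrate over $V$, then use (5) and Fatou's lemma. $\square$

#### 4.2.3 Limit of curvature integrals

We treat a slightly more general integral, which is needed for Theorem 2.3. Let $w$ be smooth, let $q$ be a smooth function on the unit sphere, and let $F$ be Lipschitz with $F(0)=0$. Put
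$$T_n=h\int_{\Gamma_n}w\,q(\nu_n)\,F(h\kappa_n)\,d\mathcal H .$$
Almost surely on $\Omega$, we have $\nu_n=-G_1/|G_1|$ and $h\kappa_n=-\operatorname{tr}_{G_1}G_2/|G_1|$. Since $|G_1|=h|\nabla G_0|$, it follows that
$$T_n=\int_{\Gamma_n}\frac{w\,\Phi(G_1,G_2)}{|\nabla G_0|}\,d\mathcal H,\qquad\Phi(p,A)=|p|\;q\Big(\frac{-p}{|p|}\Big)F\Big(\frac{-\operatorname{tr}_pA}{|p|}\Big).$$
We have $|\Phi(p,A)|\le C|A|$. The local Lipschitz constants of $\Phi$ are at most $C$ in $A$ and $C|A|/|p|$ in $p$.

Set $\Phi_\eta(p,A)=\chi_\eta(p)\Phi(p,A)$ and, for $0<\delta\le1$,
$$T_n^{\eta,\delta}=\frac1{2\delta}\int_Ww\,\mathbf 1_{\{|G_0|<\delta\}}\,\Phi_\eta(G_1,G_2)\,d\lambda .$$

**Lemma 4.5** *With $C$ independent of $\eta$ and $\delta$, and $C_\eta$ independent of $\delta$,*
$$\limsup_n\sqrt N\;\mathbb E\big[\mathbf 1_\Omega|T_n-T_n^{\eta,\delta}|\big]\le C\eta^d+C_\eta\sqrt\delta .$$

**Proof.** Work on $\Omega$. For $|u|\le1$, let
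$$M(u)=\int_{\{G_0=u\}\cap W}\frac{w\,\Phi_\eta(G_1,G_2)}{|\nabla G_0|}\,d\mathcal H,$$
the integrand being zero where $|G_1|\le\eta$. Lemma 4.4 gives $\sqrt N\,\mathbb E[\mathbf 1_\Omega|T_n-M(0)|]\le C\eta^d$. By the coarea formula [9], $T_n^{\eta,\delta}$ is the average of $M$ over $(-\delta,\delta)$.

Now $M(u)$ is the flux through $\{G_0=u\}$ of the vector field
$$\mathbf v=h\,w\,\Phi_\eta(G_1,G_2)\,G_1/|G_1|^2 .$$
This field is locally Lipschitz and vanishes near the critical points of $G_0$. Since $h\nabla G_1=G_2$ and $h\nabla G_2=G_3$, we have almost everywhere
$$|\operatorname{div}\mathbf v|\le C_\eta\big(1+|G_2|^2+|G_3|\big).$$
The divergence theorem between the levels $0$ and $u$ yields
$$|M(0)-T_n^{\eta,\delta}|\le\int_W\mathbf 1_{\{|G_0|\le\delta\}}\,|\operatorname{div}\mathbf v|\,d\lambda .$$
By the Cauchy–Schwarz inequality,
$$\sqrt N\;\mathbb E\big[\mathbf 1_\Omega|M(0)-T_n^{\eta,\delta}|\big]\le C_\eta\sqrt N\int_W\mathbb P(|G_0(x)|\le\delta)^{1/2}\,dx .$$
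Thanks to (10), Lemma 4.1 applies to this deterministic integrand, with $e=N^{-1/2}$. The right-hand side therefore tends to
$$C_\eta\int_\Gamma\frac1{|\nabla g|}\int_{\mathbb R}\mathbb P\big(|v+bDg+s\zeta_0|\le\delta\big)^{1/2}\,dv\,d\mathcal H .$$
On $\Gamma$, the variance of the Gaussian variable $s\zeta_0$ is bounded above and away from zero. So this limit is at most $C_\eta\sqrt\delta$. $\square$

**Proposition 4.1** *(i) If $a_n\to a<\infty$, then*
$$\sqrt N\,T_n\xrightarrow{\ \mathbb P\ }\int_\Gamma\frac w{|\nabla g|}\,\mathbb E\,\Phi(a\nabla g+s\zeta_1,\,s\zeta_2)\,d\mathcal H .$$
*(ii) If $a_n\to\infty$ and $F(z)=|z|$, then*
$$\sqrt N\,T_n\xrightarrow{\ \mathbb P\ }\int_\Gamma\frac{w\,q(\nu)}{|\nabla g|}\,\mathbb E\,\big|\operatorname{tr}_\nu(b\nabla^2g+s\zeta_2)\big|\,d\mathcal H .$$

**Proof.** Apply Lemma 4.1 with $e=N^{-1/2}$ and
$$\Psi_n=(2\delta)^{-1}\mathbf 1_{\{|G_0|<\delta\}}\Phi_\eta(G_1,G_2).$$
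Its moment condition follows from (10), the bound on $\mathbb E|G_2|^4$ and the Cauchy–Schwarz inequality.

By (7) and (9), at $x(y,ev)$ we have
$$\big(G_0,\ \Phi_\eta(G_1,G_2)\big)\Rightarrow\big(v+bDg+s\zeta_0,\ \Xi_\eta\big),$$
where $\Xi_\eta$ is as follows. In case (i) necessarily $b=0$, and $\Xi_\eta=\Phi_\eta(a\nabla g+s\zeta_1,s\zeta_2)$. In case (ii), $G_1/a_n\to\nabla g(y)$ in probability, and $\Xi_\eta=q(\nu)|\operatorname{tr}_\nu(b\nabla^2g+s\zeta_2)|$.

The first limit variable has a density, and the $\Psi_n$ are uniformly integrable. Hence
$$\psi(y,v)=(2\delta)^{-1}\,\mathbb E\big[\mathbf 1_{\{|v+bDg+s\zeta_0|<\delta\}}\,\Xi_\eta\big].$$
Since $\Xi_\eta$ does not depend on $v$, we get $\int\psi\,dv=\mathbb E\,\Xi_\eta$. The variance bound of Lemma 4.1 tends to zero because $d\ge2$. Therefore
$$\sqrt N\,T_n^{\eta,\delta}\xrightarrow{\ \mathbb P\ }\int_\Gamma\frac w{|\nabla g|}\,\mathbb E\,\Xi_\eta\,d\mathcal H .$$
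This limit does not depend on $\delta$. By dominated convergence, it tends to the announced value as $\eta\to0$. Since $\mathbb P(\Omega)\to1$, we conclude from Lemma 4.5 by letting $n\to\infty$, then $\delta\to0$, then $\eta\to0$. $\square$

#### 4.2.4 End of the proof

The regularity of $\Gamma_n$ is given by Lemma 4.4. Take $w$ smooth, $q=c_K(\cdot)$ and $F(z)=|z|$. Then $T_n=\mathcal C_n(w)$ and
$$\Phi(p,A)=c_K(p/|p|)\,|\operatorname{tr}_pA| .$$
It suffices to prove (2) along subsequences on which $a_n\to a\in[0,\infty]$.

If $a<\infty$, then $b=0$. By (11), for every $p\ne0$,
$$\mathbb E\,\Phi(p,s\zeta_2)=s\|K\|_2\,\mathbb E|Z| .$$
This does not depend on $p$, which is why the constant is the same in all regimes. As $\zeta_1$ is independent of $\zeta_2$, the limit in (i) is $\int_\Gamma w\,\mathbb E|\tau Z|\,d\mathcal H$.

If $a=\infty$, use $\operatorname{tr}_\nu\nabla^2g=-\kappa|\nabla g|$, together with (11) and the symmetry of $Z$. The limit in (ii) is then $\int_\Gamma w\,\mathbb E|\tau Z+b\,c_K(\nu)\kappa|\,d\mathcal H$.

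This proves (2) for smooth $w$. Continuous weights follow by uniform approximation, since $|\mathcal C_n(w)-\mathcal C_n(w')|\le\sup|w-w'|\,\mathcal C_n(1)$. Theorem 2.2 is proved. For $b=0$ and $w$ as in Theorem 2.1, the limits (2) and (3) are equal and positive, which proves Theorem 2.1. $\square$

### 4.3 Proof of Theorem 2.3

Sufficiency is Theorem 2.1. For necessity we use only the annulus model, in which $s$ and $|\nabla g|$ are constant on $\Gamma$.

First take $h=n^{-1/(d+3)}$. Since $F$ is Lipschitz, (2) gives
$$h\int_{\Gamma_n}F(h\kappa_n)\,d\mathcal H=hF(0)\,\mathcal H(\Gamma_n)+O_{\mathbb P}(N^{-1/2}).$$
By hypothesis and (3), the left side is $O_{\mathbb P}(N^{-1/2})$. On $\Omega_0$, the set $\Gamma_n$ meets every ray from the origin. Radial projection is Lipschitz on $W$, so $\mathcal H(\Gamma_n)\ge c$. Since $h\sqrt N\to\infty$, we must have $F(0)=0$.

Next take $h=(a^2/n)^{1/(d+2)}$ with $a>0$, so that $a_n=a$. Put
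$$k_0=s\|K\|_2/c_K,\qquad\phi(\rho)=\rho\;\mathbb EF(k_0Z/\rho).$$
The function $\phi$ is bounded and continuous on $(0,\infty)$. With $q=1$, (11) gives $\mathbb E\,\Phi(p,s\zeta_2)=\phi(|p|)$.

The vector $\zeta_1$ is a nondegenerate isotropic Gaussian, and $a>0$ is arbitrary. Comparing Proposition 4.1(i) with (3) therefore gives
$$\mathbb E\,\phi(|z+s\zeta_1|)=c_Kk_0\,\mathbb E|Z|\qquad\text{for all }z\in\mathbb R^d\setminus\{0\}.$$
The Gaussian location family is complete, so $\phi$ is identically equal to $c_Kk_0\mathbb E|Z|$. As $F$ is even, this means that
$$\int_0^\infty\big(F(z)-c_Kz\big)\exp\big(-z^2/(2v^2)\big)\,dz=0\qquad\text{for all }v>0 .$$
Uniqueness of the Laplace transform, in the variable $z^2$, gives $F(z)=c_K|z|$. $\square$

### 4.4 Proof of Theorem 2.4

Put $e(h)=(nh^d)^{-1/2}+h^2$ and $\mathcal E_n(h)=\lambda(\mathcal L_{n,h}\Delta\mathcal L)$. Take any sequence $h_n\in\mathcal G_n$. Every subsequence has a further subsequence along which Lemma 4.2 applies, with $e=e(h_n)$ and $\alpha_1+\alpha_2=1$. The common limit in that lemma is positive, because $\tau>0$ and $\beta$ is continuous and not identically zero. It follows that, uniformly over $h\in\mathcal G_n$,
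$$\frac{\mathbb E\,\mathcal D_n(h)}{\mathbb E\,\mathcal E_n(h)}\to1,\qquad\mathbb E\,\mathcal E_n(h)\ge c\,e(h).$$
The variances of $\mathcal D_n(h)$ and $\mathcal E_n(h)$ are at most $Ce(h)^2h^{d-1}$, with $C$ independent of $h$. By Chebyshev's inequality, the probability that one of these variables, for some $h\in\mathcal G_n$, deviates from its mean by more than $\varepsilon e(h)$ is at most
$$C\varepsilon^{-2}\sum_{h\in\mathcal G_n}h^{d-1}\to0 .$$
This proves the first assertion. The second follows by comparing $\mathcal D_n$ at $\hat h$ and at a minimizer of $\mathcal E_n$, as in the usual proofs of asymptotic optimality for cross-validation [10]. $\square$
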